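\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{\bf Optimal Covariance-Free Simultaneous Confidence Intervals for High-Dimensional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous inference for regression coefficients usually pays for multiplicity through the Bonferroni bound, or through a max-$t$ quantile computed from the covariance of the estimates. Sparsified intervals pay less, but they are justified only when model selection is consistent. How much must be paid when neither the signal strengths nor the correlations are restricted? We show that the answer can be read from the histogram of the standardized estimates. Plot the square root of twice the logarithm of the counts, and let $\rho(t)$ be the radius of the largest half-disc centered at $t$ under the plot. Up to a logarithmic term that does not involve the dimension, $\rho(t)$ is the critical value for the candidate value $t$. It is sufficient: the resulting intervals have finite-sample simultaneous coverage for every mean and every Gaussian dependence. It is also necessary, at every data vector, for every symmetric rule that has this coverage and tolerates a small remainder. For a large class of sparse models, the rule selects covariates at the max-$t$ threshold without using the covariance, and its intervals for the zero coefficients are asymptotically at most half as long as the max-$t$ intervals. For every covariance, one half is the best factor available to rules that remain valid when the noise level is overstated. The results give sparsified intervals and model confidence bounds for weak signals and correlated designs. They rest on a fine-scale lower bound for the level sets of an arbitrary Gaussian vector.
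\end{abstract}

\section{Introduction}\label{sec:intro}

A high-dimensional regression produces many estimates at once, and a statement about all of them must allow for the largest error. The size of that allowance has two sources. One is the dependence among the estimates. The other is the model, that is, how many coefficients can lie near each value. Classical simultaneous inference exploits the first source and ignores the second.

For the coefficients, the Bonferroni bound and the inequality of \citet{sidak} give a half-width of about $\sqrt{2\log p}$ standard errors under any Gaussian dependence. The max-$t$ method replaces this number by a quantile of the largest absolute error, which can be far smaller \citep{westfall,cck}. \citet{zhangcheng} and \citet{dezeure} apply it to the debiased Lasso \citep{zhangzhang,vandegeer,javanmard}. The method needs the covariance, or replicates from which to learn it, and \citet{su} determines how closely its width can be approached from a sample of replicates. Other work obtains smaller regions by favoring one parameter value \citep{pratt,brown}, or by covering only the targets that could plausibly have been selected \citep{zrnic}.

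For the model, \citet{ferrari} construct confidence sets, and \citet{li} summarize them by a lower and an upper bound model. \citet{zhu} connect the two tasks through sparsified simultaneous confidence intervals (SSCI), some of which equal $[0,0]$. Their coverage theorem assumes that a selector finds the true model with probability tending to one, and they leave the theory for weak signals open. Difficulties are to be expected there, since confidence sets built around sparse estimators must be large if they are uniformly valid \citep{potscher}. \citet{ning} obtain sparse confidence sets below the selection threshold, for independent normal means under a minimum signal condition.

These works lead to a basic question. If coverage must hold for all coefficients and all designs, how much can information about the model shorten the intervals? A natural approach would estimate the distribution of the coefficients from the histogram of the estimates. Under strong dependence, however, that histogram does not concentrate around its expectation, and a single vector of estimates does not identify the dependence.

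We show that the histogram nevertheless determines the multiplicity correction. Draw it on the scale $\sqrt{2\log(\text{count})}$. Suppose that the coefficients near $t$ have a largest error of about $w$. Whatever their correlations are, their estimates then fill a half-disc of radius about $w$, centered at $t$, under the graph. Other estimates can only raise the graph. Hence the radius $\rho(t)$ of the largest half-disc that fits is, up to a small term, an upper confidence bound for $w$. Conversely, whenever a half-disc fits, a group of coefficients equal to $t$ could be concealed under it, and a valid rule has to protect that group.

As an illustration, let all coefficients be zero, and let the standardized estimates $Z_j$ fill $[-m,m]$, so that $m$ is essentially the max-$t$ critical value. Then $\rho(t)\approx m-|t|$ on this range. The condition $|Z_j-t|\le\rho(t)$ gives the interval $Z_j/2\pm m/2$, whereas the max-$t$ interval is $Z_j\pm m$. Adding strong signals does not alter this part of the histogram.

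The article makes three contributions. First, Theorems \ref{thm:cover} and \ref{thm:opt} characterize simultaneous inference under arbitrary Gaussian dependence. They give matching sufficient and necessary critical values at every data vector and in every dimension. Second, Corollary \ref{cor:sparse} and Theorem \ref{thm:half} show that, at sparse vectors, our rule halves the max-$t$ width, and that knowing the covariance up to a scale factor cannot improve on one half. Third, we derive sparsified intervals and model confidence bounds that need no consistent selector. We know of no earlier rule that is valid for every mean and covariance and reaches the max-$t$ threshold from one vector of estimates alone.

Section \ref{sec:inference} presents the method, its properties and its use for model inference. Section \ref{sec:level} describes the level-set bounds behind it, and Section \ref{sec:conc} concludes. All proofs are in the supplementary material at the end.

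\section{Covariance-Free Inference for Linear Models}\label{sec:inference}

Consider $\mathbf y=\mathbf X\beta^0+\varepsilon$, where $\mathbf X\in\RR^{n\times p}$ is fixed and $\varepsilon$ is centered Gaussian with covariance at most $\sigma^2\mathbf I_n$, for a given $\sigma$. Put $\cS_0=\{j:\beta^0_j\ne0\}$, $s_0=|\cS_0|$ and $\hat\Sigma=\mathbf X^T\mathbf X/n$. For a pilot estimate $\tilde\beta$ and a matrix $\mathbf M$ that depends only on $\mathbf X$, let
\[
\hat\beta=\tilde\beta+\mathbf M\mathbf X^T(\mathbf y-\mathbf X\tilde\beta)/n,
\qquad \tau_j^2=\sigma^2(\mathbf M\hat\Sigma\mathbf M^T)_{jj}/n>0 .
\]
Then $\hat\beta-\beta^0=\mathbf M\mathbf X^T\varepsilon/n+(\mathbf M\hat\Sigma-\mathbf I)(\beta^0-\tilde\beta)$. Thus $Z_j=\hat\beta_j/\tau_j$ and $\theta_j=\beta_j^0/\tau_j$ satisfy
\begin{equation}\label{eq:model}
Z=\theta+\xi+\Delta,\qquad \xi\text{ centered Gaussian},\quad \max_j\operatorname{Var}(\xi_j)\le1,\quad \|\Delta\|_\infty\le\delta,
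\end{equation}
where $\delta$ bounds the standardized remainder. Least squares gives $\delta=0$ for every design of full column rank. For $p>n$, the debiased Lasso gives $\delta=O(s_0\log p/\sqrt n)$ with probability tending to one, under the conditions of \citet{vandegeer} or \citet{javanmard}. If the bound on $\Delta$ fails with probability $\omega$, truncating $\Delta$ shows that our coverage statements lose at most $\omega$.

From now on we work with \eqref{eq:model}. The covariance of $\xi$ may be singular, and $\Delta$ may depend on $\xi$ in any way. Fix $\alpha\in(0,1/2]$. A \emph{rule} $D$ maps each $z\in\RR^p$ to sets $D_1(z),\dots,D_p(z)\subset\RR$. It is \emph{honest at tolerance $\delta$} if
\[
\PP\{\theta_j\in D_j(Z)\text{ for all }j\}\ge1-\alpha
\]
for every $\theta\in\RR^p$ and every $(\xi,\Delta)$ satisfying \eqref{eq:model}. It is \emph{symmetric} if permuting the entries of $z$ permutes the sets in the same way. The Bonferroni intervals, widened by $\delta$, have both properties. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

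\subsection{Half-Disc Simultaneous Confidence Intervals}

Algorithm \ref{alg} defines the proposed rule. It uses a resolution $\gamma\in(0,1]$ and a window half-width $a\ge\gamma$. For a remainder bounded by $\delta$, one takes $a=\delta+\gamma$. The number $C_0$ is the universal constant of Theorem \ref{thm:cover}.

\begin{algorithm}[ht]
\caption{Half-disc simultaneous confidence intervals}\label{alg}
\begin{description}
\item[Input:] Standardized estimates $z\in\RR^p$, and $\alpha$, $a$, $\gamma$.
\item[Output:] Confidence sets $C_j$ and intervals $I_j$ for $\theta_j$, $j=1,\dots,p$.
\item[Step 1:] For $u\in\RR$, compute $N(u)=\#\{k:|z_k-u|\le a\}$ and $h(u)=\sqrt{2\log\{1\vee N(u)\}}$.
\item[Step 2:] Compute the half-disc radius $\rho(t)=\inf_{u\in\RR}\sqrt{(u-t)^2+h(u)^2}$.
\item[Step 3:] Put $\displaystyle \ell(t)=\log\frac{2+|t|+\rho(t)}{\alpha\gamma}$ and $\displaystyle\eta(t)=C_0\sqrt{\ell(t)}\,\log\frac{2\ell(t)}{\gamma}$.
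\item[Step 4:] Let $C_j=\{t:|z_j-t|\le\rho(t)+a+\eta(t)\}$, and let $I_j$ be its convex hull. The interval for $\beta_j^0$ is $\tau_jI_j$.
\end{description}
\end{algorithm}

The function $N$ has at most $2p$ jumps, so after one sort each value of $\rho$ costs $O(p)$ operations. The function $\rho$ is $1$-Lipschitz and satisfies $0\le\rho\le\sqrt{2\log p}$. The rule uses neither a covariance matrix nor a sparsity level, and $p$ appears in none of its formulas. For fixed $\alpha$ and $\gamma$ and for $|t|\le\log p$,
\begin{equation}\label{eq:eta}
\eta(t)=O\big(\sqrt{\log\log p}\;\log\log\log p\big).
\end{equation}

\subsection{Theoretical Properties}

The first two theorems are the main result. They show that $\rho+a+\eta$ is a sufficient critical value and that $\rho-\eta$ is a necessary one.

\begin{theorem}[Coverage]\label{thm:cover}
There is a universal constant $C_0\ge5$ such that, for all $p\ge1$, $\alpha\in(0,1/2]$, $\gamma\in(0,1]$ and $a\ge\gamma$, the rule $C$ of Algorithm \ref{alg} is honest at tolerance $a-\gamma$.
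\end{theorem}

\begin{theorem}[Optimality at every data vector]\label{thm:opt}
For the same range of parameters, let $D$ be any symmetric rule that is honest at tolerance $a+\gamma$. Then, for every $z\in\RR^p$ and every $j$,
\[
D_j(z)\supset\{t:|z_j-t|\le\rho(t)-\eta(t)\}.
\]
This holds even if $D$ is honest only when the coordinates of $\xi$ are independent. If $D$ is honest only when all variances equal one, with arbitrary correlations, it holds with tolerance $a+\gamma+3\alpha$ in place of $a+\gamma$.
\end{theorem}

\noindent\textbf{Remark 1.} The conclusion of Theorem \ref{thm:opt} involves no probability and no worst case over $\theta$. It therefore applies under every configuration of weak and strong signals and every design. Some tolerance is needed for such a statement, since the behavior of a rule at a single point would otherwise be almost unconstrained. It can be very small. With $a=\gamma$, our rule is valid in the exact Gaussian model, and the competitor need only tolerate a remainder of $2\gamma$. For fixed $\alpha$ and $|t|=O(\rho)$, we have $\eta=o(\rho)$ whenever $\rho\to\infty$ and $\log(1/\gamma)=o(\rho^{2/3})$.

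\medskip
\noindent\textbf{Remark 2.} The term $\eta$ cannot be bounded in $t$. Take $\theta_k=kp$ and independent errors. With probability tending to one, $\rho$ vanishes identically, while the largest error is about $\sqrt{2\log p}$ and all means are at most $p^2$. Growth of order $\sqrt{\log|t|}$ is thus unavoidable. For very large $|t|$, one can split $\alpha$ and intersect $C_j$ with the Bonferroni interval.

\medskip
The comparison of critical values also gives a comparison of lengths.

\begin{corollary}[Lengths]\label{cor:length}
Fix $z$ and $j$ with $\rho(z_j)>0$. Put $\bar\rho=\sup_{I_j}\rho$, $\kappa=a+\sup_{I_j}\eta$ and $b_j=5\kappa\bar\rho/\rho(z_j)^2$. If $b_j\le1$, then every rule $D$ in Theorem \ref{thm:opt} satisfies
\[
D_j(z)\supset z_j+(1-b_j)(I_j-z_j).
\]
\end{corollary}

We next evaluate the intervals at sparse vectors. Let $m$ be the median of $\|\xi\|_\infty$. By Gaussian concentration, the max-$t$ critical value lies between $m$ and $m+\Phi^{-1}(1-\alpha)$.

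\begin{corollary}[Sparse models]\label{cor:sparse}
Let $p\to\infty$ with $\alpha$ fixed, and take $\gamma=1$ and $a=\delta+1$. Suppose that $m\ge\log\log p$, that $\delta=o(m)$, and that
\begin{equation}\label{eq:weak}
\#\{k:0<|\theta_k|\le3m\}\le e^{o(m^2)}.
\end{equation}
For every $\epsilon>0$, with probability tending to one,
\begin{enumerate}
\item[(a)] $I_j\subset[\,Z_j/2-(1+\epsilon)m/2,\;Z_j/2+(1+\epsilon)m/2\,]$ for every $j\notin\cS_0$;
\item[(b)] $0\notin C_j$ for every $j$ with $|Z_j|\ge(1+\epsilon)m$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Remark 3.} Condition \eqref{eq:weak} concerns the lengths only, not the coverage. It permits arbitrarily small signals and any number of strong ones. The covariance enters only through $m$, and the gain over Bonferroni is unbounded when $m=o(\sqrt{\log p})$. For the debiased Lasso with $m\asymp\sqrt{\log p}$, the condition on $\delta$ reads $s_0=o(\sqrt{n/\log p})$, which is essentially the sparsity range of \citet{zhu}. Finally, let $w_0$ be the median of $\max_{j\notin\cS_0}\xi_j$. On the event used in the proof of Theorem \ref{thm:cover}, $\rho(Z_j)\ge w_0-|Z_j|-\eta(0)$. If $w_0\asymp m$, the number $b_j$ of Corollary \ref{cor:length} therefore tends to zero on that event for all but a vanishing fraction of the zero coefficients.

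\subsection{Comparison with Other Methods}

Theorem \ref{thm:opt} concerns rules that do not use the design. The next theorem concerns rules that do. It has no remainder and no symmetry requirement.

\begin{theorem}[One half, for every covariance]\label{thm:half}
Let $R$ be a covariance matrix with diagonal entries at most one. For a nonempty $J\subset\{1,\dots,p\}$, let $m_J$ be the median of $\max_{j\in J}|\xi_j|$, where $\xi\sim N(0,R)$.
\begin{enumerate}
\item[(a)] Suppose that a possibly randomized rule reports intervals with half-widths $W_j$, and has simultaneous coverage at least $1-\alpha$ under $N(\theta,R/2)$ for every $\theta$. Then, for every $\theta^0$ and $Z\sim N(\theta^0,R)$,
\[
\PP\Big(\max_{j\in J}W_j<m_J/2\Big)\le2\alpha .
\]
\item[(b)] The intervals $Z_j/2\pm\{\|Z\|_\infty/2+\Phi^{-1}(1-\alpha)\}$ are honest at tolerance zero.
\end{enumerate}
\end{theorem}

Part (a) asks only that the rule remain valid when the noise variance is half of its stated value. The Bonferroni, Scheff\'e and max-$t$ intervals all do so. For $\alpha<1/4$, among such rules, the smallest median of the largest half-width at $\theta=0$ therefore lies between $m/2$ and $m/2+\Phi^{-1}(1-\alpha)$. This holds for every $p$ and every $R$. Taking $J=\cS_0^c$ shows that Corollary \ref{cor:sparse}(a) is sharp whenever $m_J\sim m$, even against a rule designed for the true $R$ and $\theta$. For least squares, part (a) also covers procedures that use all of $\mathbf y$. Indeed, if $\mathbf H$ is the hat matrix, the error covariance $\sigma^2(\mathbf I-\mathbf H/2)$ halves the covariance of $Z$ and leaves the law of the independent residual vector unchanged.

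Some robustness to the noise level is needed in part (a). When the level is known exactly, Euclidean confidence balls in $\RR^d$ can have radius of order $d^{1/4}$ at a chosen point \citep{baraud}, and the Euclidean norm is approximately a maximum of finitely many correlated coordinates.

Part (b) is a simple special-purpose rule with exact constants. It resembles the Euclidean region of \citet{brown}, which is also pulled toward the origin. For $1000$ independent estimates and $\alpha=0.05$, its median half-width at $\theta=0$ is about $3.34$, against $4.05$ for the max-$t$ intervals. One large coefficient makes all of its intervals long, which is why the half-disc rule is needed in regression.

\subsection{Model Insights}

Let $A>0$ be the smallest effect of interest, in standard errors. Following the classification of \citet{zhu}, call covariate $j$ \emph{significant} if $0\notin C_j$, \emph{unimportant} if $0\in C_j\subset(-A,A)$, and \emph{plausible} otherwise. The lower bound model $\underline{\cS}$ consists of the significant covariates. The upper bound model $\overline{\cS}$ adds the plausible ones.

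\begin{corollary}[Model confidence bounds]\label{cor:mcb}
Assume \eqref{eq:model} with $\delta\le a-\gamma$.
\begin{enumerate}
\item[(a)] With probability at least $1-\alpha$, all intervals cover, $\underline{\cS}\subset\cS_0$, and $\{j:|\theta_j|\ge A\}\subset\overline{\cS}$. If every nonzero $|\theta_j|$ is at least $A$, then on the same event $\cS_0\subset\overline{\cS}$, and the intervals still cover after the unimportant ones are replaced by $[0,0]$.
\item[(b)] Under the conditions of Corollary \ref{cor:sparse}, the following hold with probability at least $1-\alpha-o(1)$, for each $\epsilon>0$. Every $j$ with $|\theta_j|\ge(2+\epsilon)m$ is significant. If $A\ge(1/2+\epsilon)m$, all but a vanishing fraction of the zero coefficients are unimportant. If $A\ge(1+\epsilon)m$, all of them are.
\end{enumerate}
\end{corollary}

A max-$t$ interval cannot fit inside $(-A,A)$ unless $A>m$. The half-disc rule thus produces $[0,0]$ intervals at half the effect size, which corresponds to a quarter of the sample size.

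Both bound models inherit the optimality in Theorem \ref{thm:opt}, since that theorem allows arbitrary sets. A selection rule with familywise error at most $\alpha$ defines an honest rule that reports $\RR\setminus\{0\}$ for selected covariates and $\RR$ for the others. Hence no symmetric selection rule with this guarantee at tolerance $a+\gamma$ can select a covariate with $|z_j|\le\rho(0)-\eta(0)$. Ours selects all those with $|z_j|>\rho(0)+a+\eta(0)$. Similarly, consider a symmetric screening rule that retains $\{j:|\theta_j|\ge A\}$ with probability $1-\alpha$ for every $\theta$, at the same tolerance. It must keep $j$ whenever $|z_j-t|\le\rho(t)-\eta(t)$ for some $|t|\ge A$.

\section{Level Sets of Gaussian Vectors}\label{sec:level}

Let $(\xi_j)_{j\in J}$ be a finite centered Gaussian family with variances at most one. For a nonempty $S\subset J$, define its \emph{width} as the median
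\[
w(S)=\max\Big\{c:\PP\big(\max_{j\in S}\xi_j\ge c\big)\ge1/2\Big\}.
\]
This is a deterministic set function. For a random $S$, it measures the maximum over $S$ of an independent copy of $\xi$. Put $w=w(J)$.

\begin{lemma}[Coarse level sets]\label{lem:coarse}
Let $|v|\le w$ and $x\ge0$. With probability at least $\Phi(x)$, the set $S=\{j:|\xi_j-v|\le x+3\}$ is nonempty and $w(S)\ge\sqrt{w^2-v^2}-3$.
\end{lemma}

This Pythagorean relation is due to \citet{chatterjee}, who prove it asymptotically for the set of points above a fixed fraction of the maximum, by mixing two independent copies of the field. Lemma \ref{lem:coarse} is a finite-sample version for a bounded window. Such a window is too wide to match Theorem \ref{thm:opt} at a small tolerance. The next lemma shrinks the window geometrically, at a cost that is only polynomial in the number of steps.

\begin{lemma}[Fine level sets]\label{lem:fine}
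Let $v\in\RR$, $x\ge0$ and $B=x+3$, and let $k\ge0$ be an integer. Put $N_v=\#\{j:|\xi_j-v|\le2^{-k}B\}$. With probability at least $1-(k+1)\bar\Phi(x)$,
\[
\sqrt{v^2+2\log(1\vee N_v)}\;\ge\;w-(k+1)\big(5B+\sqrt{2k+2}\big).
\]
\end{lemma}

In words, a Gaussian vector with maximum $w$ fills narrow windows about as densely as $e^{w^2/2}$ independent variables would, or more densely. In particular, Gaussian noise leaves no gaps well inside its range. \citet{liu} separate relevant from irrelevant covariates by looking for a gap in the ordered estimates, and \citet{zhu} recommend that selector. Lemma \ref{lem:fine} explains why a gap can support an error guarantee under any dependence: if $N(u)\le1$, then $\rho(0)\le|u|$.

\section{Conclusion}\label{sec:conc}

Under arbitrary Gaussian dependence, the multiplicity correction for a candidate value is the radius of a half-disc under the histogram of the estimates. Up to a logarithmic term, this radius is sufficient for every mean and covariance, and it is necessary at every data vector. In sparse regression it halves the max-$t$ width for the zero coefficients, and it gives model confidence bounds without consistent selection.

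Several questions remain. We have not optimized $C_0$, and we make no claim about the numerical performance of Algorithm \ref{alg} at moderate $p$. The optimality at every data vector is among symmetric rules that do not use the covariance. When the covariance is known and $\theta$ is dense, max-$t$ intervals can be shorter. The two rules can be intersected, but the best use of a known covariance at such vectors is open. It would also be useful to have versions of Lemma \ref{lem:fine} for non-Gaussian errors.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix
\section{Technical Proofs}

The letter $c$ with a subscript denotes a universal constant. We use $\bar\Phi(x)\le e^{-x^2/2}/2$ for $x\ge0$, and the following three facts about a centered Gaussian vector $\xi$ with variances at most one.

\begin{enumerate}
\item[(G1)] If a Borel set $E$ has $\PP(\xi\in E)\ge1/2$ and $x\ge0$, then with probability at least $\Phi(x)$ some point of $E$ is within $x$ of $\xi$ in the maximum norm. This is the Gaussian isoperimetric inequality \citep{borell,sudakov}, applied after writing $\xi=Ug$ with $g$ standard normal and the rows of $U$ of norm at most one. In particular, each of the events $\max_S\xi_j>w(S)+x$ and $\max_S\xi_j<w(S)-x$ has probability at most $\bar\Phi(x)$.

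\item[(G2)] If a nonempty $S$ is a union of $K$ sets, then one of them, $S'$, is nonempty and has $w(S')\ge w(S)-\sqrt{2\log K}$. Otherwise (G1) would give $\PP\{\max_S\xi_j\ge w(S)\}\le K\bar\Phi(x)<1/2$ for some $x>\sqrt{2\log K}$. Singletons have width zero and $w$ is increasing, so $0\le w(S)\le\sqrt{2\log|S|}$.

\item[(G3)] For a symmetric convex set $Q$ and any vector $b$, $\PP(\xi\in Q+b)\le\PP(\xi\in Q)$ \citep{anderson}.
\end{enumerate}

We also use a form of the triangle inequality in the plane. If $f,f',e\ge0$ and $f\ge f'-e$, then
\begin{equation}\label{eq:tri}
\sqrt{v^2+f^2}\ge\sqrt{v^2+f'^2}-e\qquad\text{for all }v.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:coarse}]
Put $y=\sqrt{w^2-v^2}$ and write $(v,y)=w(\cos\psi,\sin\psi)$. Let $\zeta$ be an independent copy of $\xi$. Then
\[
\xi'=\xi\cos\psi+\zeta\sin\psi,\qquad \zeta'=-\xi\sin\psi+\zeta\cos\psi
\]
are again independent copies of $\xi$. Let $\hat\jmath$ be the first index that maximizes $\xi'_j$. By (G1), $\PP(|\xi'_{\hat\jmath}-w|>2)\le2\bar\Phi(2)$. Since $\hat\jmath$ is independent of $\zeta'$, also $\PP(|\zeta'_{\hat\jmath}|>2)\le2\bar\Phi(2)$. With probability at least $1-4\bar\Phi(2)>0.9$, the point $(\xi'_{\hat\jmath},\zeta'_{\hat\jmath})$ is thus within Euclidean distance $3$ of $(w,0)$. Rotating back, $(\xi_{\hat\jmath},\zeta_{\hat\jmath})$ is within distance $3$ of $(v,y)$. With $S_*(\xi)=\{j:|\xi_j-v|\le3\}$, we obtain
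\[
\PP\{\zeta_j\ge y-3\text{ for some }j\in S_*(\xi)\}\ge0.9 .
\]

Let $E$ be the set of values of $\xi$ for which $S_*(\xi)$ is nonempty and has width at least $y-3$. For $\xi\notin E$, the conditional probability of the displayed event is less than $1/2$. Hence $0.9\le\PP(\xi\in E)+\PP(\xi\notin E)/2$, so $\PP(\xi\in E)\ge0.8$. By (G1), with probability at least $\Phi(x)$ there is $\xi^*\in E$ with $\|\xi-\xi^*\|_\infty\le x$. Then $S\supset S_*(\xi^*)$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fine}]
Put $e_0=3$ and $e_k=e_{k-1}+3+4B+\sqrt{2k+2}$, so that $e_k\le(k+1)(5B+\sqrt{2k+2})$. Write $H=\sqrt{2\log(1\vee N_v)}$. We prove by induction on $k$, for all families and all $v$, that
\[
\PP\big(\sqrt{v^2+H^2}\ge w-e_k\big)\ge1-(k+1)\bar\Phi(x).
\]
This is trivial when $|v|>w$, so assume $|v|\le w$. For $k=0$, Lemma \ref{lem:coarse} and (G2) give $H\ge\sqrt{w^2-v^2}-3$ with the required probability, and \eqref{eq:tri} applies.

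Let $k\ge1$. The claim depends only on the law of $\xi$, so we may write $\xi=\nu\xi^\circ+\zeta/4$, where $\nu=\sqrt{15}/4$ and $\xi^\circ,\zeta$ are independent copies of $\xi$. By Lemma \ref{lem:coarse}, except with probability $\bar\Phi(x)$, the set $\{j:|\xi_j^\circ-\nu v|\le B\}$ is nonempty and has width at least $\sqrt{w^2-\nu^2v^2}-3$.

Cut $[\nu v-B,\nu v+B]$ into $2^{k+1}$ equal intervals. By (G2), there are a midpoint $v^\circ$ and a nonempty set $S'$, both determined by $\xi^\circ$, such that
\[
|\xi_j^\circ-v^\circ|\le2^{-k-1}B\ \ (j\in S'),\qquad
w(S')\ge\sqrt{w^2-\nu^2v^2}-3-\sqrt{2k+2}.
\]
Put $v'=4(v-\nu v^\circ)$. Since $\nu^2=15/16$,
\[
|v'-v/4|=4\nu|\nu v-v^\circ|\le4B .
\]
If $j\in S'$ and $|\zeta_j-v'|\le2^{-(k-1)}B$, then
\[
|\xi_j-v|\le\nu|\xi_j^\circ-v^\circ|+|\zeta_j-v'|/4\le2^{-k}B,
\]
so $j$ is counted in $N_v$.

Condition on $\xi^\circ$, and apply the induction hypothesis to $(\zeta_j)_{j\in S'}$ at the level $v'$. Except with probability $k\bar\Phi(x)$, it gives $\sqrt{v'^2+H^2}\ge w(S')-e_{k-1}$. Therefore
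\[
\sqrt{v^2/16+H^2}\ge w(S')-e_{k-1}-4B\ge\sqrt{w^2-\nu^2v^2}-e_k .
\]
Applying \eqref{eq:tri} with $\nu v$ in place of $v$ yields $\sqrt{v^2+H^2}\ge w-e_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Let $\delta=a-\gamma$ and $g=\gamma/4$. For an integer $i$, put $t_i=ig$ and $J_i=\{j:t_i\le\theta_j<t_i+g\}$. Only nonempty groups are considered. Define
\[
w_i=w(J_i),\qquad Y_i=\frac{2+|t_i|+w_i}{\alpha\gamma},\qquad \ell_i=\log Y_i,\qquad x_i=4\sqrt{\ell_i},
\]
and let $k_i$ be the least integer with $2^{-k_i}(x_i+3)\le g$. All these quantities are deterministic.

\emph{Step 1: an event of probability $1-\alpha$.} Let $\mathcal E_i$ be the event that $\max_{J_i}|\xi_j|\le w_i+x_i$, and that the conclusion of Lemma \ref{lem:fine} holds for the family indexed by $J_i$, with parameters $x_i$ and $k_i$, at every $v\in g\mathbb Z\cap[-w_i,w_i]$.

We have $Y_i\ge4/\gamma\ge4$ and $Y_i\ge2w_i/\gamma$. There are thus at most $8w_i/\gamma+1\le5Y_i$ levels $v$. Also $x_i+3\le3Y_i$, and so
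\[
k_i+1\le2^{k_i}\le8(x_i+3)/\gamma\le6Y_i^2 .
\]
By (G1) and Lemma \ref{lem:fine},
\[
\PP(\mathcal E_i^c)\le(2+30Y_i^3)\bar\Phi(x_i)\le16Y_i^{-5}\le Y_i^{-2}/4 .
\]
Since $Y_i\ge(8+|i|)/(4\alpha)$, these probabilities sum to at most $4\alpha^2(1/64+1/4)\le\alpha$. We work on $\bigcap_i\mathcal E_i$ from now on.

\emph{Step 2: each group fills a half-disc.} Let $d_i$ be the term subtracted from $w_i$ in Lemma \ref{lem:fine}. The choice of $k_i$ gives $k_i+1\le c_1\log(2\ell_i/\gamma)\le c_2\ell_i$. Hence
\begin{equation}\label{eq:loss}
d_i+x_i+1\le c_3\sqrt{\ell_i}\,\log(2\ell_i/\gamma)\le c_4\ell_i^{3/2}.
\end{equation}
Suppose that $|u-t_i|\le w_i$. Choose $v\in g\mathbb Z$ between $0$ and $u-t_i$, with $|u-t_i-v|\le g$. Every $j\in J_i$ with $|\xi_j-v|\le g$ satisfies $|Z_j-u|\le\delta+3g\le a$. Thus $N(u)\ge N_v$, and
\[
\sqrt{(u-t_i)^2+h(u)^2}\ge w_i-d_i .
\]
The same inequality is trivial when $|u-t_i|>w_i$. Therefore $\rho(t_i)\ge w_i-d_i$. As $\rho$ is $1$-Lipschitz, every $j\in J_i$ satisfies
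\begin{equation}\label{eq:radius}
w_i\le\rho(\theta_j)+d_i+1,\qquad |Z_j-\theta_j|\le\rho(\theta_j)+a+d_i+x_i+1 .
\end{equation}

\emph{Step 3: the loss can be bounded from the data.} Fix $j\in J_i$ and put $Y=e^{\ell(\theta_j)}\ge2/(\alpha\gamma)$. By \eqref{eq:loss}, \eqref{eq:radius} and $|t_i|\le|\theta_j|+1$,
\[
Y_i\le Y+\frac{1+c_4\ell_i^{3/2}}{\alpha\gamma}\le c_5Y\sqrt{Y_i}.
\]
Thus $Y_i\le c_5^2Y^2$, and $\ell_i\le c_6\ell(\theta_j)$ because $Y\ge4$. By \eqref{eq:loss}, a universal choice of $C_0$ gives $d_i+x_i+1\le\eta(\theta_j)$. Now \eqref{eq:radius} shows that $\theta_j\in C_j$ for every $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Fix $z$, $j$ and $t$ with $|z_j-t|\le\rho(t)-\eta(t)$. Write $\rho=\rho(t)$ and
\[
r=\sqrt{6\log\{5(1+\rho)/\gamma\}}.
\]
Then $1+r\le1+\sqrt{12\ell(t)}\le\eta(t)$, since $C_0\ge5$ and $\ell(t)\ge\log4$. Hence
\begin{equation}\label{eq:inside}
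|z_j-t|+1\le\rho-r .
\end{equation}
We construct an instance of \eqref{eq:model} with the following property. With probability at least $0.7$, the observed vector is a permutation of $z$, and the value $z_j$ is taken by a coordinate with mean $t$.

\emph{Step 1: disjoint groups under the half-disc.} For an integer $i$, put $u_i=t+i\gamma$ and $E_i=\exp\{(\rho^2-i^2\gamma^2)/2\}$. Let $K-1$ be the number of integers with $|i|\gamma<\rho$, so that $2\le K\le2(1+\rho)/\gamma$. For these integers, the definition of $\rho$ gives $N(u_i)\ge E_i$. Put $q_i=\lfloor E_i/K\rfloor$, which vanishes when $|i|\gamma\ge\rho$.

There are disjoint sets
\[
G_i\subset\{k\ne j:|z_k-u_i|\le a\},\qquad |G_i|=q_i .
\]
To see this, choose them in order of decreasing $|i|$. When $q_i\ge1$, the window contains at least $Kq_i$ indices, of which at most $(K-2)q_i+1$ are unavailable. Finally, let $i_*$ be $(z_j-t)/\gamma$ rounded toward zero, and add $j$ to $G_{i_*}$. Note that $|z_j-u_{i_*}|\le\gamma\le a$.

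\emph{Step 2: the model.} Give each $k\in G_i$ the mean $\theta_k=u_i$, and each index outside the groups the mean $\theta_k=z_k$. Put $q=\lfloor E_0/(2K^2)\rfloor\le q_0$, and designate $q$ members of $G_0$ as \emph{hidden}. They all have mean $t$. Give them independent standard normal errors $\xi_k$, and give all other coordinates zero error. By \eqref{eq:inside},
\begin{equation}\label{eq:size}
E_0\ge e^{r^2/2}\ge31K^2/\gamma,\qquad\text{so that}\qquad q\ge E_0/(4K^2).
\end{equation}

\emph{Step 3: a likely event.} The \emph{level} of a hidden coordinate $k$ is $\xi_k/\gamma$ rounded toward zero. For $i>0$, let $H_i$ count the hidden coordinates of level at least $i$. For $i<0$, let it count those of level at most $i$. By Markov's inequality,
\[
\PP(H_i>q_i)=\PP(H_i>E_i/K)\le\frac{Kq\,\bar\Phi(|i|\gamma)}{E_i}\le\frac{Kq}{2E_0}\le\frac1{4K}.
\]
Apply this to the $K-2$ nonzero integers with $|i|\gamma<\rho$, and to the next integer on each side. Since $H_i$ decreases in $|i|$ on each side, we have $H_i\le q_i$ for all $i\ne0$ with probability at least $3/4$.

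By \eqref{eq:inside} and \eqref{eq:size}, the expected number of hidden coordinates of level $i_*$ is at least
\[
q\gamma\phi(\rho-r)\ge\frac{\gamma\exp[\{\rho^2-(\rho-r)^2\}/2]}{4\sqrt{2\pi}\,K^2}\ge\frac{\gamma e^{r^2/2}}{4\sqrt{2\pi}\,K^2}\ge3 .
\]
By independence, such a coordinate $k_*$ exists with probability at least $1-e^{-3}$. Let $\mathcal E$ be the event that both conclusions hold. Then $\PP(\mathcal E)\ge0.7$.

\emph{Step 4: the remainder.} On $\mathcal E$, assign levels to the other group members as follows. For $i\ne0$, give $H_i$ members of $G_i$ the level one step closer to zero, and give the rest of $G_i$ level $i$. Members of $G_0$ that are not hidden receive level zero.

For $i>0$, the number of coordinates of level $i$ is
\[
(|G_i|-H_i)+H_{i+1}+(H_i-H_{i+1})=|G_i| .
\]
The same holds for $i<0$, and then for $i=0$ by counting. Every coordinate $k$ of level $i$ satisfies $|\theta_k+\xi_k-u_i|\le\gamma$.

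Choose a permutation $\pi$ that maps the coordinates of level $i$ onto $G_i$ for every $i$, fixes the indices outside the groups, and has $\pi(k_*)=j$. Set $Z_k=z_{\pi(k)}$ on $\mathcal E$, and $Z=\theta+\xi$ otherwise. Then $\|Z-\theta-\xi\|_\infty\le a+\gamma$. On $\mathcal E$, symmetry gives $D_{k_*}(Z)=D_j(z)$, while $\theta_{k_*}=t$. If $t\notin D_j(z)$, coverage fails with probability at least $0.7>\alpha$. Hence $t\in D_j(z)$. Only independent errors were used.

For the last assertion, give all coordinates that are not hidden one common standard normal error $\xi_*$, independent of the hidden errors. Use the same $Z$ on $\mathcal E\cap\{|\xi_*|\le3\alpha\}$, and $Z=\theta+\xi$ otherwise. All variances now equal one, and the remainder is at most $a+\gamma+3\alpha$. By concavity, $\PP(|\xi_*|\le3\alpha)\ge2\alpha\PP(|\xi_*|\le3/2)\ge1.7\alpha$. The event therefore still has probability greater than $\alpha$.
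\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:length}]
The function
\[
\Psi(t)=\rho(t)^2-(z_j-t)^2=\inf_u\{h(u)^2+u^2-z_j^2-2t(u-z_j)\}
\]
is concave. Since $z_j\in I_j$ and $b_j\le1$, we have $\kappa\le\bar\rho$. On $C_j$, $\Psi\ge-2\bar\rho\kappa-\kappa^2\ge-3\bar\rho\kappa$, and concavity extends this bound to $I_j$. For $t\in I_j$, the point $t'=b_jz_j+(1-b_j)t$ lies in $I_j$ and satisfies
\[
\Psi(t')\ge b_j\rho(z_j)^2-3\bar\rho\kappa=2\bar\rho\kappa .
\]
Thus $|z_j-t'|\le\rho(t')\le\bar\rho$, and $\rho(t')-|z_j-t'|\ge\Psi(t')/(2\bar\rho)\ge\eta(t')$. Theorem \ref{thm:opt} gives $t'\in D_j(z)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sparse}]
By (G1), with probability tending to one,
\[
\|Z-\theta\|_\infty\le M:=m+\sqrt m+\delta=m+o(m).
\]
Work on this event. If $M+a<|u|\le3m-M-a$, the window at $u$ contains only coordinates counted in \eqref{eq:weak}, so $h(u)=o(m)$. Uniformly in $t$, therefore,
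\[
\rho(t)\le\operatorname{dist}(|t|,[m,2m])+o(m).
\]
Together with \eqref{eq:eta}, this gives $\rho(0)+a+\eta(0)\le m+o(m)$, which proves (b).

Let $j\notin\cS_0$ and $t\in C_j$. Then $|t|\le M+\sqrt{2\log p}+a+\eta(t)$. Since $m=O(\sqrt{\log p})$ and $\eta$ grows logarithmically, $|t|=O(\sqrt{\log p})$. By \eqref{eq:eta}, $\eta(t)=o(m)$, and so
\[
|Z_j-t|\le\operatorname{dist}(|t|,[m,2m])+o(m).
\]
As $|Z_j|\le M$, this excludes $|t|\ge2m$ for large $p$. If $|t|\le m$, then $|2t-Z_j|\le|t|+|t-Z_j|\le m+o(m)$. If $m<|t|<2m$, then $|2t-Z_j|\le|Z_j|+2|t-Z_j|\le m+o(m)$. These bounds are uniform in $j$ and $t$, and taking convex hulls proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
For (a), we use the familiar device of moving part of the noise into a Gaussian prior; see \citet{baraud} for the related effect of an uncertain variance on confidence balls. Let $\zeta$ and $\zeta'$ be independent $N(0,R/2)$ vectors, and put $\theta=\theta^0+\zeta$ and $Z=\theta+\zeta'$. Then $Z\sim N(\theta^0,R)$. Moreover,
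\[
\theta-(\theta^0+Z)/2=(\zeta-\zeta')/2
\]
is $N(0,R/4)$ and is independent of $Z$.

Condition on $Z$ and on the randomization of the rule. If $\max_JW_j<m_J/2$, then by (G3) the conditional probability of covering $(\theta_j)_{j\in J}$ is at most $\PP(\max_J|\xi_j|<m_J)\le1/2$. On the other hand, the coverage assumption, applied conditionally on $\theta$, bounds the overall failure probability by $\alpha$. Hence $\PP(\max_JW_j<m_J/2)/2\le\alpha$.

For (b), fix $\theta$ and put $F(\xi)=\|\theta-\xi\|_\infty-\|\theta+\xi\|_\infty$. This function is odd, so $\PP\{F(\xi)\le0\}\ge1/2$. It is also $2$-Lipschitz in the maximum norm. By (G1), $F(\xi)\le2\Phi^{-1}(1-\alpha)$ with probability at least $1-\alpha$. Since $Z=\theta+\xi$, this inequality reads
\[
\|2\theta-Z\|_\infty\le\|Z\|_\infty+2\Phi^{-1}(1-\alpha),
\]
which is the coverage event.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mcb}]
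Suppose that $\theta_j\in C_j$ for every $j$. A significant covariate then has $\theta_j\ne0$, and an unimportant one has $|\theta_j|<A$. Part (a) follows from Theorem \ref{thm:cover}.

For (b), intersect this event with the event in the proof of Corollary \ref{cor:sparse}, used with $\epsilon/2$. If $|\theta_j|\ge(2+\epsilon)m$, then $|Z_j|\ge(1+\epsilon/2)m$ for large $p$, and $j$ is significant. A zero coefficient is unimportant whenever $|Z_j|<2A-(1+\epsilon/2)m$. If $A\ge(1+\epsilon)m$, this holds for all of them. If $A\ge(1/2+\epsilon)m$, it holds whenever $|Z_j|\le\epsilon m$. Each zero coefficient violates the last condition with probability at most $2\bar\Phi(\epsilon m-\delta)\to0$, and Markov's inequality completes the proof.
\end{proof}

\end{document}
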